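# A Random Product of Cayley Transforms Reduces Optimization over the Stiefel Manifold to Optimization over a Ball

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Cayley parametrization makes Euclidean algorithms available on the Stiefel manifold $\mathrm{St}(p,N)$, but it degenerates near its singular points, and the usual remedy is to change it during the run. We show that, for $N\ge3$, one fixed parametrization with $O(Np)$ variables is enough (for $p=N$, on $\mathrm{SO}(N)$). It is a product of Cayley transforms in independent Gaussian directions. With probability at least $0.99$, it maps a Euclidean ball onto the manifold, with singular values close to one and dimension-free derivative bounds throughout the ball. For all $C^2$ costs simultaneously, the local minimizers and second-order stationary points over the ball, boundary included, are exactly the preimages of those on the manifold. For semialgebraic costs, we deduce that Nesterov's method with constant momentum, a small stepsize and a radial penalty converges to a second-order stationary point from almost every start with small velocity. Finally, $\Theta(Np+N\sqrt p\,R)$ variables are necessary and sufficient for a smooth parametrization to keep its singular values close to one on a ball of radius $R\ge1$. The constants are large, and we make no claim of practical efficiency.**

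***Index Terms*—Stiefel manifold, Cayley parametrization, singular points, overparametrization, Nesterov's method**

## I. Introduction

We study the following problem.

**Problem I.1.** *Let $N\ge3$, $1\le p\le N$ and $\mathrm{St}(p,N):=\{X\in\mathbb R^{N\times p}\mid X^{\mathrm T}X=I_p\}$. Let $\mathcal M:=\mathrm{St}(p,N)$ if $p<N$, and $\mathcal M:=\mathrm{SO}(N)$ if $p=N$. For a given $C^2$ function $f\colon\mathbb R^{N\times p}\to\mathbb R$,*
$$\text{minimize } f(X)\ \text{ s.t. } X\in\mathcal M .$$

The other component of $\mathrm O(N)$ is handled by composing $f$ with a reflection.

Standard methods for Problem I.1 use retractions and vector transports [5], so each Euclidean algorithm has to be redesigned. The Cayley parametrization (CP) [3], [4] instead pulls $f$ back to a vector space. It covers only a dense subset of $\mathcal M$, and its differential degenerates near the missing points. Kume and Yamada [1], [2] overcome this by moving the center point of the CP whenever the iterate becomes large. In [1], they synchronize these moves with restarts of the Nesterov accelerated gradient method (NAG). Related approaches include dynamic trivializations [6], re-centering by signature matrices [7] and almost-global coordinates [8]. Once the center moves, however, the Euclidean algorithm no longer works on a single function. Exact penalty functions [9] do give a single unconstrained problem, but its variable leaves $\mathcal M$.

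Another remedy is to use more variables than $\dim\mathcal M$. For the special unitary group, Wiedmann et al. [10] construct surjective submersions with twice as many variables as the dimension. Their convergence theorem allows the iterates to escape to infinity, and they ask whether overparametrized products of exponentials can avoid singular points. Experiments [11] suggest that training such products becomes easy once the number of variables reaches the dimension, whereas the guarantees of [12] use polynomially more variables. In infinite dimension, the parallel transport map is a Riemannian submersion from a Hilbert space onto a compact Lie group [13].

We ask whether one fixed map $\Psi\colon\mathbb R^d\to\mathcal M$, with $d$ proportional to $\dim\mathcal M$, can make the following problem a faithful and well-conditioned substitute for Problem I.1.

**Problem I.2.** *With $\mathbb B_R:=\{w\in\mathbb R^d\mid\|w\|\le R\}$,*
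$$\text{minimize } f\circ\Psi(w)\ \text{ s.t. } w\in\mathbb B_R .$$

There are two obstacles. First, the radius must be comparable to the diameter of $\mathcal M$, which grows like $\sqrt p$, whereas the CP degenerates within a constant radius. Second, the boundary of the ball may create local minimizers that have no meaning on $\mathcal M$.

We remove both with a *Random Product Cayley Parametrization* (RPCP). With probability at least $0.99$, it has the following properties.

- For $R\ge1$ and $d=O(\epsilon^{-2}(Np+N\sqrt pR))$, its singular values lie in $[1-\epsilon,1+\epsilon]$ on all of $\mathbb B_R$, and its higher derivatives have dimension-free bounds there (Theorem III.2).
- If also $R\ge3000\sqrt p$, which is compatible with $d=O(Np)$, then it maps $\mathbb B_R$ onto $\mathcal M$ and creates no spurious local minimizer or second-order stationary point, for any $f$ (Theorem IV.1).

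Corollary IV.3 applies this to NAG for semialgebraic $f$, with no change of center. Theorem V.1 shows that no smooth map achieves the first property with a smaller order of $d$ in $N$, $p$ and $R$.

**Notation.** $I_{N\times p}$ denotes the first $p$ columns of the identity $I$. We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. The pairing $\langle A,B\rangle:=\mathrm{tr}(A^{\mathrm T}B)$ is bilinear also for complex matrices. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

## II. Preliminary

Following [1], let $Q_{N,N}$ be the space of real skew-symmetric $N\times N$ matrices. Let $Q_{N,p}$ be the subspace of matrices whose lower right $(N-p)\times(N-p)$ block vanishes. Its elements have rank at most $2p$.

**Definition II.1** (Metric). Let $X=UI_{N\times p}$ with $U\in\mathrm{SO}(N)$. Every tangent vector at $X$ has the form $\Delta=U\Omega I_{N\times p}$ with a unique $\Omega\in Q_{N,p}$. We set $\|\Delta\|_X:=\|\Omega\|_F$.

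This is the canonical metric up to scale, and $\|\Delta\|_F\le\|\Delta\|_X\le\sqrt2\|\Delta\|_F$. The gradient $\operatorname{grad}f$, adjoints and singular values refer to this metric.

We normalize the Cayley transform as $\mathrm{cay}(V):=(I+V/2)(I-V/2)^{-1}$.

**Lemma II.2** (One-parameter Cayley transform). *Let $K\in Q_{N,N}$ and $k:=\|K\|_2$. On the strip $\{\zeta\in\mathbb C\mid k|\mathrm{Im}\,\zeta|\le1\}$, the matrix $\mathrm{cay}(\zeta K)$ is holomorphic and its inverse is its transpose. Its derivative is $\mathrm{cay}(\zeta K)\widehat K(\zeta)$, where $\widehat K(\zeta):=K(I-\zeta^2K^2/4)^{-1}$. On the strip,*
$$\|\partial_\zeta^j\,\mathrm{cay}(\zeta K)\|_2\le Ck^j\ \ (j=0,1,2),\qquad \|\widehat K(\zeta)-K\|_2^2\le25\min\{|\zeta|k^3,|\zeta|^2k^4\}.\tag{1}$$
*For real $\zeta$, we also have $\|\widehat K(\zeta)\|_2\le k$ and $\|\widehat K'(\zeta)\|_2\le k^2$.*

*Proof.* Diagonalize $K$ unitarily. For an eigenvalue $\mathrm is$, both numbers $1\pm\mathrm i\zeta s/2$ have real part at least $1/2$. Their product is $1+u$, where $u:=\zeta^2s^2/4$. Hence $|u/(1+u)|\le\min\{5,|\zeta|^2k^2\}$. The claims follow from the scalar formulas $2/(1-\mathrm i\zeta s/2)-1$ for $\mathrm{cay}(\zeta K)$ and $\mathrm is/(1+u)$ for $\widehat K(\zeta)$. ∎

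**Fact II.3.**

(a) [15] A standard Gaussian $N\times N$ matrix $A$ satisfies $\mathbb E\|A\|_2^2\le5N$ and $\mathbb P(\|A\|_2>2\sqrt N+s)\le e^{-s^2/2}$. The same bounds therefore hold for $(A-A^{\mathrm T})/2$, which is a standard Gaussian vector of $Q_{N,N}$.

(b) [16, Lemma 3.1] For $\delta\in(0,1]$, the real $N\times N$ matrices of rank at most $r$ and Frobenius norm one have a $\delta$-net of size at most $(9/\delta)^{(2N+1)r}$.

## III. Random Product Cayley Parametrization

**Definition III.1** (RPCP). Let $G_1,\dots,G_d$ be independent standard Gaussian vectors of $Q_{N,N}$. Put $K_i:=G_i/\sqrt d$ and $k_i:=\|K_i\|_2$. Define $P_0:=I$ and
$$P_i(w):=\mathrm{cay}(w_iK_i)\cdots\mathrm{cay}(w_1K_1),\qquad\Psi(w):=P_d(w)I_{N\times p}.$$

The matrices $G_i$ are drawn once, independently of $f$. Put $H_i:=P_{i-1}^{\mathrm T}\widehat K_i(w_i)P_{i-1}$. Then $\partial_iP_j=P_jH_i$ for $i\le j$, so
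$$\mathrm D\Psi(w)[y]=P_d\Big(\sum_iy_iH_i\Big)I_{N\times p},\qquad \mathrm D\Psi(w)^*[P_d\Omega I_{N\times p}]=\big(\langle H_i,\Omega\rangle\big)_{i=1}^d\tag{2}$$
for $\Omega\in Q_{N,p}$. We also set
$$\mathcal T:=\{\Xi\in Q_{N,N}\mid\operatorname{rank}\Xi\le4p,\ \|\Xi\|_F=1\},\qquad d_R:=Np+N\sqrt p\,R .$$

**Theorem III.2** (Uniform conditioning). *There is an absolute constant $C_0$ with the following property. Let $R\ge1$, $\epsilon\in(0,1/2]$, $\eta\in(0,1)$ and $d\ge C_0\eta^{-1}\epsilon^{-2}d_R$. With probability at least $1-\eta$, the following hold.*

*(a) For all $w\in\mathbb B_R$ and $\Xi\in\mathcal T$,*
$$1-\epsilon\le\big\|(\langle H_i,\Xi\rangle)_{i=1}^d\big\|\le1+\epsilon .$$
*In particular, $\mathrm D\Psi(w)$ is onto the tangent space, and its $\dim\mathcal M$ singular values lie in $[1-\epsilon,1+\epsilon]$.*

*(b) For all $w\in\mathbb B_R$, $y\in\mathbb R^d$ and $j\ge1$, we have $\|\mathrm D^j\Psi(w)[y,\dots,y]\|_F\le j!\,(500\|y\|)^j$.*

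*(c) $\sum_ik_i^2\le6N$ and $\sum_ik_i^4\le N/p$.*

**Remark III.3** (On Theorem III.2).

(a) (Lipschitz constant). If the first two derivatives of $f$ are bounded by $L$ on $\mathcal M$, then $\nabla(f\circ\Psi)$ is $CL$-Lipschitz on $\mathbb B_R$. This corresponds to [1, Lemma III.6].

(b) (Comparison with stacking). The direct discretization of the map in [13] is $\prod_{l=1}^m\mathrm{cay}(V_l/\sqrt m)I_{N\times p}$, with free variables $V_l\in Q_{N,N}$. Take every $V_l$ equal to $R/\sqrt m$ times the unit generator of rotations of the first two coordinates. Then one singular value is at most $(1+R^2/(8m^2))^{-1}$. Good conditioning thus forces $m\ge cR$, that is, $cN^2R$ variables instead of $N\sqrt pR$.

The proof starts from the identity
$$\langle H_i,\Xi\rangle=\langle\widehat K_i(w_i),\Xi_i\rangle,\qquad\Xi_i:=P_{i-1}(w)\,\Xi\,P_{i-1}(w)^{\mathrm T}.$$
Call a random sequence $(u_i)_{i=1}^d$ *predictable* if $u_i$ is a measurable function of $G_1,\dots,G_{i-1}$. Call it a *unit sequence* if $u_i\in Q_{N,N}$ and $\|u_i\|_F=1$ for all $i$. For a predictable unit sequence,
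$$x(u):=(\langle G_i,u_i\rangle)_{i=1}^d$$
is a standard Gaussian vector. This applies to $(\Xi_i)$ for each fixed $(w,\Xi)$. The difficulty is that $(w,\Xi)$ may be chosen after all the $G_i$ are known.

The next lemma handles such choices. It adapts the increment estimate of the matrix deviation inequality [17] to predictable sequences, and it chains by averaging, as in [18].

**Lemma III.4** (Deviation inequality). *For $j\ge0$, let $(T_j,\mu_j)$ be a deterministic probability space. Let $u(t)$, $t\in T_j$, be a jointly measurable family of predictable unit sequences, and let $h_j\ge0$. With probability at least $1-\eta$, every unit sequence $u$, predictable or not, that satisfies*
$$\mu_j\{t\mid\max_i\|u_i(t)-u_i\|_F\le2^{-j}\}\ge e^{-h_j}\quad(j\ge0)\tag{3}$$
*also satisfies*
$$\big|\|x(u)\|-\sqrt d\big|\le C\sum_{j\ge0}2^{-j}\sqrt{h_j+j+\log(2/\eta)} .$$

*Proof.* For predictable unit sequences $u,v$ and $\delta>0$, put
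$$Y:=\delta^{-1}\big|\|x(u)\|-\|x(v)\|\big|\cdot\mathbf 1\{\max_i\|u_i-v_i\|_F\le\delta\}.$$
We first show that $\mathbb Ee^{cY^2}\le2$. Replacing $v_i$ by $u_i$ whenever they are more than $\delta$ apart preserves predictability and does not decrease $Y$. We may therefore assume that the indicator equals one.

Normalizing $u_i-v_i$ gives a predictable unit sequence $v'$ with $Y\le\|x(v')\|$. Hence $\mathbb P(Y>s)\le e^{-s^2/8}$ for $s\ge2\sqrt d$.

For $s\le2\sqrt d$, consider
$$W:=\|x(u)\|^2-\|x(v)\|^2=\sum_i\langle G_i,u_i-v_i\rangle\langle G_i,u_i+v_i\rangle .$$
Given the past, the two factors of the $i$th term are independent centered Gaussians, because $u_i-v_i\perp u_i+v_i$. Their standard deviations are at most $\delta$ and $2$. Thus
$$\mathbb Ee^{\lambda W}\le(1-4\lambda^2\delta^2)^{-d/2}\le e^{4d\lambda^2\delta^2}\quad(|\lambda|\delta\le1/4).$$
Taking $\lambda=\pm s/(16\delta\sqrt d)$ gives $\mathbb P(|W|>s\delta\sqrt d/2)\le2e^{-s^2/64}$. If $Y>s$, then either this event occurs or $\|x(u)\|\le\sqrt d/2$. The latter has probability at most $2e^{-cd}\le2e^{-cs^2/4}$. So $Y$ is subgaussian, as claimed.

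Let $Y_j(t,t')$ be this variable for $u(t)$ and $u(t')$, where $(t,t')\in T_j\times T_{j+1}$ and $\delta=2^{1-j}$. For $t\in T_0$, let $Y_{-1}(t):=|\|x(u(t))\|-\sqrt d|$, which is also subgaussian. By Fubini's theorem and Markov's inequality, with probability at least $1-\eta$ the integral of $e^{cY_j^2}$ over its parameters is at most $2^{j+3}/\eta$ for every $j\ge-1$.

On this event, let $u$ satisfy (3). Let $a_j$ be the $\mu_j$-average of $\|x(u(t))\|$ over the set in (3). Jensen's inequality gives
$$|a_j-a_{j+1}|\le C2^{-j}\sqrt{h_j+h_{j+1}+\log(2^{j+3}/\eta)},\qquad|a_0-\sqrt d|\le C\sqrt{h_0+\log(4/\eta)} .$$
Since $a_j\to\|x(u)\|$, summation finishes the proof. ∎

From now on, $d$ is as in Theorem III.2. Put $\kappa:=4\sqrt{N/d}$. Let $\mathcal E$ be the event that part (c) of the theorem holds and
$$\sum_{i:\,k_i>\kappa}k_i^6\le\frac{C}{\eta p^2d^2}.\tag{4}$$
Fact II.3(a) gives $\mathbb E\|G_i\|_2^4\le CN^2$ and $\mathbb E[\|G_i\|_2^6;\|G_i\|_2>4\sqrt N]\le Ce^{-N}\le C/p^2$. By the inequalities of Chebyshev and Markov, the two bounds in (c) fail with probabilities at most $C/d$ and $CNp/d$. With a suitable constant, (4) fails with probability at most $\eta/4$. Thus, for large $C_0$, we have $\mathbb P(\mathcal E)\ge1-\eta/2$, and $\max_ik_i\le1$ on $\mathcal E$.

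To obtain all derivative bounds at once, we allow complex parameters. On $\mathcal E$, call $w\in\mathbb C^d$ *admissible* if
$$\|w\|\le2R,\qquad\|\mathrm{Im}\,w\|\le1/2,\qquad\max_i\|P_i(w)\|_2\le2 .$$
Every $w\in\mathbb B_R$ is admissible. For admissible $w$ and $\Xi\in\mathcal T$, each $\Xi_i$ is skew-symmetric, has rank at most $4p$, and satisfies $\|\Xi_i\|_F\le4$.

**Lemma III.5** (Predictable approximation). *For every $\delta\in(0,1]$ there are a deterministic probability space $(T,\mu)$ and a jointly measurable family $Z(t)$, $t\in T$, of predictable sequences of complex skew-symmetric matrices with the following property. On $\mathcal E$, for all admissible $w$ and all $\Xi\in\mathcal T$,*
$$\mu\{t\mid\max_i\|Z_i(t)-\Xi_i\|_F\le\delta\}\ge\exp\big(-Cd_R\,\delta^{-1}\log(2/\delta)\big).$$

*Proof.* The idea is that independent noise added to $w$ largely cancels along the product. We correct the remaining error at a few positions.

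*Construction.* Put $M:=\lceil R/(\delta\sqrt p)\rceil$ and $\tau^2:=c_1\delta^2M/N$, with a small absolute constant $c_1$. Let $\mathcal N$ be a $\delta/64$-net of the complex skew-symmetric matrices of rank at most $4p$ and Frobenius norm at most $4$. Applying Fact II.3(b) to real and imaginary parts, we may take $\log|\mathcal N|\le CNp\log(2/\delta)$.

A parameter is $t=(\omega,A_1,\dots,A_M)\in\mathbb C^d\times\mathcal N^M$. Under $\mu$, the $2d$ real coordinates of $\omega$ are centered Gaussians of variance $\tau^2$, the $A_m$ are uniform, and all are independent.

Fix a smooth $\chi\colon\mathbb R\to[-1,1]$ with bounded derivatives and with $\chi(s)=s$ for $|s|\le1/2$. Define
$$\mathcal R_i(\zeta)Z:=\mathrm{cay}(\tilde\zeta K_i)\,Z\,\mathrm{cay}(\tilde\zeta K_i)^{\mathrm T},\qquad\tilde\zeta:=\mathrm{Re}\,\zeta+\mathrm i\,\chi(k_i\,\mathrm{Im}\,\zeta)/k_i .$$
By (1), the first and second real derivatives of $\mathcal R_i$ have operator norms at most $Ck_i$ and $Ck_i^2$ on all of $\mathbb C$.

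Cut $\{1,\dots,d\}$ greedily into segments. A segment starting at $a$ contains all $i\ge a$ with $\sum_{a\le l<i}k_l^2\le6N/M$. Whether $i$ starts a segment depends only on $G_1,\dots,G_{i-1}$. On $\mathcal E$ there are at most $M$ segments.

Set $Z_i(t):=A_{\min\{m,M\}}$ if $i$ starts the $m$th segment, and $Z_i(t):=\mathcal R_{i-1}(\omega_{i-1})Z_{i-1}(t)$ otherwise. This sequence is predictable.

*Stability under noise.* Fix an outcome in $\mathcal E$, an admissible $w$ and $\Xi\in\mathcal T$. Then $\Xi_{i+1}=\mathcal R_i(w_i)\Xi_i$. Choose $A_m$ within $\delta/64$ of $\Xi_a$, where $a$ starts the $m$th segment. Let $\omega=w+z$, where $z$ has the centered Gaussian law above. The rest of the proof uses only the randomness of $z$.

Put $E_i:=P_{i-1}(w)^{\mathrm T}(Z_i-\Xi_i)P_{i-1}(w)$. The norms of $E_i$ and $Z_i-\Xi_i$ differ by a factor of at most $4$. Within a segment starting at $a$, we have $\|E_a\|_F\le\delta/16$ and
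$$E_{i+1}-E_i=P_i(w)^{\mathrm T}\big[(\mathcal R_i(w_i+z_i)-\mathcal R_i(w_i))Z_i\big]P_i(w).$$
Stop at the first index with $\|E_i\|_F>\delta/4$, or at the end of the segment. Before stopping, $\|Z_i\|_F\le5$. By Taylor's formula, the norm of the conditional mean of the increment and its conditional second moment are both at most $C\tau^2k_i^2$. These bounds sum to at most $Cc_1\delta^2$ over the segment.

By orthogonality of martingale differences, the stopped value has expected norm at most
$$\delta/16+Cc_1\delta^2+C\sqrt{c_1}\,\delta\le\delta/8$$
when $c_1$ is small. Hence, with probability at least $1/2$, we have $\|Z_i-\Xi_i\|_F\le\delta$ throughout the segment. Different segments use different coordinates of $z$. All segments therefore succeed with probability at least $2^{-M}$.

*Change of measure.* The density of $w+z$ with respect to the law of $z$ has second moment $e^{\|w\|^2/\tau^2}$. By the Cauchy–Schwarz inequality, the set of successful $\omega$ has centered Gaussian measure at least $4^{-M}e^{-4R^2/\tau^2}$. The set in the statement thus has measure at least $e^{-h}$, where
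$$h=M\log(4|\mathcal N|)+\frac{4R^2N}{c_1\delta^2M}\le C\Big(Np+\frac{N\sqrt pR}{\delta}\Big)\log\frac2\delta .\qquad∎$$

*Proof of Theorem III.2.* Part (c) holds on $\mathcal E$.

*Part (a).* Fix $\Xi^\circ\in\mathcal T$. For $A\in Q_{N,N}$, let $\nu(A):=A/\|A\|_F$, with $\nu(0):=\Xi^\circ$. Then $\|\nu(A)-\nu(B)\|_F\le2\|A-B\|_F$ whenever $\|A\|_F\ge1$.

Take the families of Lemma III.5 with $\delta=2^{-j-1}$. Apply Lemma III.4, with failure probability $\eta/6$ each time, to their images under the three maps
$$Z\mapsto\nu(\mathrm{Re}\,Z),\qquad Z\mapsto\nu(\mathrm{Re}\,Z+5\Xi^\circ),\qquad Z\mapsto\nu(\mathrm{Im}\,Z+5\Xi^\circ).$$
With $h_j=Cd_R2^j(j+1)$, the resulting deviation is at most $C\sqrt{d_R/\eta}$. This is at most $\epsilon\sqrt d/2$ for large $C_0$. We work on the intersection of $\mathcal E$ with these three events, which has probability at least $1-\eta$.

For $w\in\mathbb B_R$, the first map fixes every $\Xi_i$. Therefore
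$$\big|\,\|(\langle K_i,\Xi_i\rangle)_i\|-1\big|\le\epsilon/2 .\tag{5}$$
Taking $w=0$ gives $\|(\langle K_i,\Xi^\circ\rangle)_i\|\le2$.

For general admissible $w$, the matrices $\mathrm{Re}\,\Xi_i+5\Xi^\circ$ and $\mathrm{Im}\,\Xi_i+5\Xi^\circ$ have norms in $[1,9]$. The other two maps then give
$$\|(\langle K_i,\Xi_i\rangle)_i\|\le2(9\cdot2+5\cdot2)=56 .\tag{6}$$

It remains to replace $K_i$ by $\widehat K_i(w_i)$. The nuclear norm of $\Xi_i$ is at most $8\sqrt p$. Split the indices according to whether $k_i\le\kappa$. By (1), (4) and the Cauchy–Schwarz inequality,
$$\sum_i|\langle\widehat K_i(w_i)-K_i,\Xi_i\rangle|^2\le Cp\Big(\kappa^4R^2+\frac{R}{\sqrt\eta\,pd}\Big)\le\frac{Cd_R}{\eta d}\le\frac{\epsilon^2}4 .$$
With (5), this proves (a). With (6), it gives $\|(\langle H_i,\Xi\rangle)_i\|\le57$ at every admissible $w$.

*Part (b).* At an admissible point, let $S:=\sum_{i\le j}y_iH_i$ with $y\in\mathbb C^d$ and $j\le d$. Then $|\langle S,\Xi\rangle|\le57\|y\|$ for all $\Xi\in\mathcal T$. Let $Y$ be a real matrix with at most $p$ orthonormal columns. Testing against $(WY^{\mathrm T}-YW^{\mathrm T})/2$ for real $W$ with $\|W\|_F=1$ bounds the real and imaginary parts of $SY$ by $57\|y\|$ in Frobenius norm. Hence
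$$\|S\|_2\le114\|y\|,\qquad\|SI_{N\times p}\|_F\le114\|y\| .$$

Now take $w\in\mathbb B_R$ and a complex $y$ with $\|y\|\le1/500$. Along $w+sy$, $0\le s\le1$, we have $\frac{\mathrm d}{\mathrm ds}P_j=P_jS$. As long as the path is admissible, this yields $\|P_j\|_2\le1+228/500<2$ for all $j$. By continuity, the whole path is admissible. Integration gives $\|\Psi(w+y)-\Psi(w)\|_F\le1$, and Cauchy's estimates prove (b). ∎

## IV. Equivalence of the Two Problems and Nesterov's Method Based on RPCP

A point $X\in\mathcal M$ is *second-order stationary* for Problem I.1 if $\operatorname{grad}f(X)=0$ and the Riemannian Hessian at $X$ is positive semidefinite.

Put $F:=f\circ\Psi$. A point $w\in\mathbb B_R$ is *second-order stationary* for Problem I.2 if there is $\lambda\ge0$ such that

- $\nabla F(w)+\lambda w=0$ and $\lambda(R-\|w\|)=0$;
- $\nabla^2F(w)+\lambda I$ is positive semidefinite on $w^\perp$ when $\lambda>0$, and on $\mathbb R^d$ when $\lambda=0$.

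**Theorem IV.1** (Equivalence). *There is an absolute constant $C_1$ with the following property. Let $R\ge3000\sqrt p$, $\epsilon\in(0,1/2]$, $\eta\in(0,1)$ and $d\ge C_1\eta^{-1}\epsilon^{-2}d_R$. With probability at least $1-\eta$, the conclusions of Theorem III.2 hold, and so do the following, for all $C^2$ costs $f$ and all $w\in\mathbb B_R$.*

*(a) The restriction $\Psi\colon\mathbb B_R\to\mathcal M$ is open and surjective.*

*(b) $w$ is a local (resp. global) minimizer of Problem I.2 if and only if $\Psi(w)$ is one of Problem I.1.*

*(c) $w$ is second-order stationary for Problem I.2 if and only if $\Psi(w)$ is so for Problem I.1.*

For $R=3000\sqrt p$ and fixed $\epsilon,\eta$, the number of variables is $O(Np)$.

The link between openness and local minimizers is known from [14]. In the interior of the ball, openness follows from Theorem III.2. At the boundary, we show that the fibers of $\Psi$ bend more strongly than the sphere. The test directions are commutator variations, as in the Goh condition of control theory [19]. We randomize them to control the error terms.

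**Lemma IV.2** (Curvature of the fibers). *Under the hypotheses of Theorem IV.1, the following holds with probability at least $1-\eta/2$. For every $w\in\mathbb B_R$ and every tangent vector $\Delta$ at $X=\Psi(w)$, there is a unit vector $y\in\ker\mathrm D\Psi(w)$ such that $\mathrm D^2\Psi(w)[y,y]$ is tangent at $X$ and*
$$\langle\Delta,\mathrm D^2\Psi(w)[y,y]\rangle_X\ge\frac{\|\Delta\|_X}{1500\sqrt p}.$$

*Proof.* Let $n:=4200$. Split $\{1,\dots,d\}$ into $3n$ consecutive blocks $b$ of sizes $\sigma_bd$, with $1/(6n)\le\sigma_b\le1/n$. Each block is itself a product as in Definition III.1, in the variables $\sqrt{\sigma_b}\,w_i$.

Apply Theorem III.2 to each block, with accuracy $1/2$ and failure probability $\eta/(6n)$. Conjugation by the earlier blocks preserves $\mathcal T$. Hence, for all $b$, $w\in\mathbb B_R$ and $\Xi\in\mathcal T$,
$$\frac{\sigma_b}4\le\sum_{i\in b}\langle H_i,\Xi\rangle^2\le\frac{9\sigma_b}4,\qquad\sum_{i\in b}k_i^2\le6\sigma_bN,\qquad\sum_{i\in b}k_i^4\le\frac{\sigma_b^2N}p.\tag{7}$$
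We show that (7) implies the claim.

*The quadratic form.* Write $\Delta=P_d\Omega I_{N\times p}$ with $\Omega\in Q_{N,p}$. We may assume $\|\Omega\|_F=1$. For $y\in\mathbb R^d$, put $S_b:=\sum_{i\in b}y_iH_i$ and $S:=\sum_bS_b$. Differentiating the product twice gives
$$\mathrm D^2P_d[y,y]=P_d(S^2+\Lambda),\qquad\Lambda:=\sum_{j<i}y_iy_j[H_i,H_j]+\sum_iy_i^2H_i',$$
where $H_i':=P_{i-1}^{\mathrm T}\widehat K_i'(w_i)P_{i-1}$. The matrix $\Lambda$ is skew-symmetric.

If $y\in\ker\mathrm D\Psi(w)$, then $SI_{N\times p}=0$. In that case $\mathrm D^2\Psi[y,y]=P_d\Lambda I_{N\times p}$ is tangent, and its inner product with $\Delta$ is
$$q(y):=\langle\Omega,\Lambda\rangle=\sum_{b'<b}\langle\Omega,[S_b,S_{b'}]\rangle+\sum_by_b^{\mathrm T}J_by_b .\tag{8}$$
Here $y_b$ is the part of $y$ in block $b$. The symmetric matrix $J_b$ has diagonal entries $\langle\Omega,H_i'\rangle$ and off-diagonal entries $\pm\frac12\langle[\Omega,H_i],H_j\rangle$.

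The matrix $[\Omega,H_i]$ has rank at most $4p$ and Frobenius norm at most $2k_i$. Also $|\langle\Omega,H_i'\rangle|\le\sqrt{2p}\,k_i^2$. By (7),
$$\|J_b\|_F^2\le\frac{9\sigma_b}4\sum_{i\in b}k_i^2+2p\sum_{i\in b}k_i^4\le\frac{16N}{n^2}.\tag{9}$$

*Directions in the kernel.* Let $\Pi$ be the orthogonal projector onto the span of the columns of $I_{N\times p}$ and $\Omega I_{N\times p}$. It has rank at most $2p$, and $\Omega=\Pi\Omega\Pi$. Put
$$\mathcal Q:=\{A\in Q_{N,N}\mid(I-\Pi)A(I-\Pi)=0\}.$$
This space has dimension at most $2Np$, and its elements have rank at most $4p$. Two skew-symmetric matrices $A,A'$ have the same projection onto $\mathcal Q$ exactly when $A\Pi=A'\Pi$. By the lower bound in (7), every target $T_b\in Q_{N,N}$ therefore determines a vector $y_b$, linear in $T_b$, with
$$S_b\Pi=T_b\Pi,\qquad\|y_b\|\le2\sigma_b^{-1/2}\|T_b\|_F\le5\sqrt n\,\|T_b\|_F .$$

Let $\mathcal L:=[\Omega,\cdot\,]$, acting on $Q_{N,N}$. Write its polar decomposition as $\mathcal L=\mathcal U|\mathcal L|$, with $\mathcal U$ orthogonal. The formula for the Killing form gives $\ell^2:=\mathrm{tr}\,|\mathcal L|^2=N-2\ge N/3$. The range of $\mathcal L$ lies in $\mathcal Q$, so $\mathrm{tr}\,|\mathcal L|\le\sqrt{2Np}\,\ell$.

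Let $A$ be a centered Gaussian vector of $Q_{N,N}$ with covariance $|\mathcal L|$, and let $B:=-\mathcal UA$. Use the target $A/n$ on the first $n$ blocks, $B/n$ on the next $n$, and $-(A+B)/n$ on the last $n$.

The targets sum to zero, so $S\Pi=0$ and $y\in\ker\mathrm D\Psi(w)$. Each $y_b$ is the image of $A$ under a linear map of norm at most $10/\sqrt n$. Consequently,
$$\mathbb E\|y\|^2\le300\sqrt{2Np}\,\ell,\qquad\|\mathbb E\,y_by_b^{\mathrm T}\|_F\le100\,\ell/n .\tag{10}$$

*The expected curvature.* Since $\Omega=\Pi\Omega\Pi$, the number $\langle\Omega,[S_b,S_{b'}]\rangle$ depends only on $S_b\Pi$ and $S_{b'}\Pi$. The first sum in (8) therefore equals
$$\langle\Omega,[B,A]\rangle=-\langle\mathcal LA,B\rangle=\langle|\mathcal L|A,A\rangle,$$
whose mean is $\ell^2$. By (9) and (10), the mean of the second sum has absolute value at most
$$3n\cdot\frac{4\sqrt N}n\cdot\frac{100\,\ell}n\le\frac{2100\,\ell^2}n=\frac{\ell^2}2 .$$
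Thus $\mathbb Eq(y)\ge\ell^2/2$. By (10), some nonzero realization of $y$ satisfies
$$\frac{q(y)}{\|y\|^2}\ge\frac{\ell}{600\sqrt{2Np}}\ge\frac1{1500\sqrt p}.\qquad∎$$

*Proof of Theorem IV.1.* We use Lemma IV.2 together with Theorem III.2 for the failure probability $\eta/2$.

(a) The map $\Psi$ is a submersion near $\mathbb B_R$, so it is open on the interior. Let $\|w\|=R$. We claim that $w$ is not a local minimizer of $\|\cdot\|^2$ on the fiber $\Psi^{-1}(\Psi(w))$, which is a manifold near $w$.

Suppose otherwise. Then $w=\mathrm D\Psi(w)^*\Delta$ for some $\Delta$, and $\|\Delta\|_X\ge2R/3\ge2000\sqrt p$. Take $y$ from Lemma IV.2 and a curve $\xi$ in the fiber with $\xi(0)=w$ and $\xi'(0)=y$. Since $\mathrm D\Psi[\xi''(0)]=-\mathrm D^2\Psi[y,y]$, we obtain
$$\tfrac12(\|\xi\|^2)''(0)=1-\langle\Delta,\mathrm D^2\Psi[y,y]\rangle_X\le-\tfrac13,$$
a contradiction.

Every neighborhood of $w$ thus contains an interior point of $\mathbb B_R$ with the same image. Hence $\Psi$ is open on $\mathbb B_R$. Its image is open and compact in the connected space $\mathcal M$, so it equals $\mathcal M$.

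(b) This follows from continuity, openness and surjectivity.

(c) Put $g:=\operatorname{grad}f(X)$ with $X=\Psi(w)$, so that $\nabla F(w)=\mathrm D\Psi(w)^*g$. Suppose that $\nabla F(w)=-\lambda w$, where $\lambda>0$ and $3000\sqrt p\le\|w\|\le R$. Then $g\ne0$ and $\lambda\le\|g\|_X/(2000\sqrt p)$.

Take $y$ from Lemma IV.2 for $\Delta=-g$. It is orthogonal to $\nabla F(w)$, hence to $w$, and
$$y^{\mathrm T}\nabla^2F(w)y+\lambda=\langle g,\mathrm D^2\Psi[y,y]\rangle_X+\lambda\le-\frac{\|g\|_X}{6000\sqrt p}<0 .\tag{11}$$
Every second-order stationary point therefore has $\lambda=0$.

Since $\mathrm D\Psi(w)$ is onto, $\nabla F(w)=0$ is equivalent to $g=0$. In that case $\nabla^2F(w)$ is the pullback of the Riemannian Hessian by $\mathrm D\Psi(w)$. So one is positive semidefinite exactly when the other is. ∎

To apply NAG, we replace the ball constraint by a radial penalty. Put $\rho:=3000\sqrt p$ and $s_+:=\max\{s,0\}$. Choose $\alpha>3\sqrt{Np}\,\max_{X\in\mathcal M}\|\operatorname{grad}f(X)\|_X$, and define
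$$F_\alpha(w):=f(\Psi(w))+\alpha\,\psi(\|w\|-\rho),\qquad\psi(s):=\frac{s_+^3}{1+s_+}.$$
NAG with constant momentum $\beta$ and stepsize $\gamma$ is the iteration
$$z_j=w_j+\beta(w_j-w_{j-1}),\qquad w_{j+1}=z_j-\gamma\nabla F_\alpha(z_j),\tag{12}$$
where the subscripts now count iterations. It evaluates $f$ only on $\mathcal M$ and uses no restart or change of center.

**Corollary IV.3** (Convergence of NAG). *Let $R=\rho+1$, and assume the event used in the proof of Theorem IV.1. Let $f$ be $C^2$ and semialgebraic, let $\beta\in(0,1)$, and let $\mathcal W\subset\mathbb R^d$ be bounded. There is $\bar\gamma>0$ such that the following holds for each $\gamma\in(0,\bar\gamma]$. For almost every $(w_0,w_{-1})$ with $w_0\in\mathcal W$ and $\|w_0-w_{-1}\|\le\gamma$, the sequence $\Psi(w_j)$ converges to a second-order stationary point of Problem I.1.*

*Proof.* We first classify the stationary points $w$ of $F_\alpha$.

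- By (2) and Theorem III.2(c), the norm of $\mathrm D\Psi$ is at most $\sqrt{12Np}$ on all of $\mathbb R^d$. Also $\psi'(s)\ge5/4$ for $s\ge1$. By the choice of $\alpha$, no stationary point has $\|w\|\ge R$.
- If $\rho<\|w\|<R$, put $\lambda:=\alpha\psi'(\|w\|-\rho)/\|w\|>0$. The penalty has gradient $\lambda w$, and its Hessian is $\lambda I$ on $w^\perp$. By (11), $\nabla^2F_\alpha(w)$ has a negative eigenvalue.
- If $\|w\|\le\rho$, the penalty has zero gradient and zero Hessian.

Hence every stationary point with $\nabla^2F_\alpha\succeq0$ is mapped by $\Psi$ to a second-order stationary point of Problem I.1.

The function $F_\alpha$ is $C^2$, semialgebraic and coercive, so its gradient trajectories are bounded. For a $C^2$ semialgebraic function with bounded gradient trajectories, [20, Theorem 2.8] gives $\bar\gamma$ such that (12) converges to a stationary point from every stated initialization.

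The Hessian of $F_\alpha$ is globally bounded, so we may also require $\bar\gamma\sup\|\nabla^2F_\alpha\|_2<1$. The map $(w_j,w_{j-1})\mapsto(w_{j+1},w_j)$ then has Jacobian determinant $\det(\beta(I-\gamma\nabla^2F_\alpha(z_j)))\ne0$.

If $\nabla^2F_\alpha$ has a negative eigenvalue at a stationary point, then $I-\gamma\nabla^2F_\alpha$ has an eigenvalue $a>1$. The roots of $s^2-(1+\beta)as+\beta a$ are eigenvalues of the Jacobian. This polynomial is negative at $s=1$, so one root exceeds one. For a $C^1$ map with everywhere invertible Jacobian, the points whose orbits converge to such unstable fixed points form a null set [21, Theorem 2]. ∎

**Remark IV.4.**

(a) The joint diagonalization and Procrustes costs of [1] are polynomials, so Corollary IV.3 applies to both. If every second-order stationary point of $f$ is a global minimizer, the limit is a global minimizer. The corollary asserts no rate.

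(b) The proofs of Theorems III.2 and IV.1 use only the bounds in Lemma II.2 and the derivative formula. These also hold for $\exp(\zeta K)$, with $\widehat K=K$. Both theorems are therefore true for products of exponentials. The question in [10] concerns singular points anywhere in $\mathbb R^d$, and we do not settle it.

(c) Direct evaluation of $\Psi$ costs $O(dN^3)$ operations, far more than the $O(Np^2)$ of [1]. We do not know whether structured generators can give the same conclusions at a comparable cost.

## V. Optimality of the Number of Variables

**Theorem V.1** (Lower bound). *Let $\Phi$ be a smooth map from a neighborhood of $\mathbb B_R\subset\mathbb R^d$ to $\mathcal M$. Suppose that at every point of $\mathbb B_R$ its differential is onto, with singular values at least $1/2$. Then $d\ge c\,(Np+N\sqrt pR)$.*

Fibrations were used to obstruct singularity-free coordinates in [22]. The relation between the length of paths and the degree of their homology classes is studied in [23]. The quantitative input we need is the following.

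**Fact V.2** (Bott–Samelson [24, Theorems I and II]). Let $x,x'$ be a generic pair of points in a compact symmetric space. Suppose that a geodesic from $x$ to $x'$ has length $L$ and Morse index $\iota$. Then there is a continuous family of broken geodesics from $x$ to $x'$, all of length $L$ and with fixed break times, indexed by a closed $\iota$-dimensional manifold. Its fundamental class is nonzero in the mod 2 homology of the space of all paths from $x$ to $x'$.

*Proof of Theorem V.1.* Since $d\ge\dim\mathcal M\ge Np/3$, we may assume $R\ge30\sqrt p$. Put
$$r:=\min\{p,\lfloor N/2\rfloor\},\qquad a:=\lceil r/2\rceil,\qquad m:=\Big\lfloor\frac R{10\sqrt p}\Big\rfloor-1\ge\frac R{30\sqrt p}.$$
Taking the span of the first $r$ columns is a Riemannian submersion from $\mathcal M$ onto the Grassmannian of $r$-planes, which is a symmetric space. Its composition $\widetilde\Phi$ with $\Phi$ still has singular values at least $1/2$. Let $x:=\widetilde\Phi(0)$.

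A geodesic from $x$ rotates $r$ orthonormal vectors through angles $\theta_1,\dots,\theta_r$ and has length $\sqrt2\|\theta\|$. The restricted roots are $\theta_i\pm\theta_j$, with multiplicity one, and $\theta_i$, with multiplicity $N-2r$. For generic $\theta$, the Morse index is therefore
$$\iota=\sum_{i<j}\Big(\Big\lfloor\frac{|\theta_i+\theta_j|}\pi\Big\rfloor+\Big\lfloor\frac{|\theta_i-\theta_j|}\pi\Big\rfloor\Big)+(N-2r)\sum_i\Big\lfloor\frac{|\theta_i|}\pi\Big\rfloor .$$
Choose a generic $\theta$ with $a$ entries near $m\pi+1$ and the others near zero. Let $x'$ be the endpoint of this geodesic. Since $p/6\le a\le p$ and $N-2a\ge N/6$, we get
$$L<5(m+1)\sqrt p\le R/2,\qquad\iota\ge ma(N-2a)\ge mNp/36 .$$

Lift each path of the family in Fact V.2 through $\widetilde\Phi$, starting at $0$ and using the velocity of least norm. Each lift has length at most $2L<R$, so it exists for all times and stays in the open ball. The lifts depend continuously on the path. Their endpoints lie in the part of the fiber $\widetilde\Phi^{-1}(x')$ inside the open ball, which is a manifold of dimension at most $d$.

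By convexity, each lift can be deformed linearly, with fixed ends, into the segment from $0$ to its endpoint. Applying $\widetilde\Phi$ shows that the family is homotopic to one that factors through this fiber. Its class in degree $\iota$ is nonzero, so the fiber has nonzero mod 2 homology in degree $\iota$. Hence
$$d\ge\iota\ge N\sqrt pR/1080 .$$
Together with $d\ge Np/3$, this proves the theorem. ∎

## References

[1] K. Kume and I. Yamada, "A Nesterov-type acceleration with adaptive localized Cayley parametrization for optimization over the Stiefel manifold," in *EUSIPCO*, 2020.

[2] K. Kume and I. Yamada, "Adaptive localized Cayley parametrization for optimization over Stiefel manifold," arXiv:2305.17901.

[3] I. Yamada and T. Ezaki, "An orthogonal matrix optimization by dual Cayley parametrization technique," in *ICA*, 2003.

[4] K. Helfrich, D. Willmott, and Q. Ye, "Orthogonal recurrent neural networks with scaled Cayley transform," in *ICML*, 2018.

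[5] P.-A. Absil, R. Mahony, and R. Sepulchre, *Optimization Algorithms on Matrix Manifolds*. Princeton University Press, 2008.

[6] M. Lezcano-Casado, "Trivializations for gradient-based optimization on manifolds," in *NeurIPS*, 2019.

[7] I. Biborski, "A constructive Cayley representation of orthogonal matrices and applications to optimization," arXiv:2601.16271.

[8] Z. Tian, J. Hu, Z. Yao, and B. Li, "A Euclidean quasi-Newton method for matrix-manifold optimization via almost-global coordinates," arXiv:2611.24101.

[9] N. Xiao and X. Liu, "Solving optimization problems over the Stiefel manifold by smooth exact penalty functions," *J. Comput. Math.*, vol. 42, 2024.

[10] M. Wiedmann, D. Burgarth, G. Dirr, T. Schulte-Herbrüggen, E. Malvetti, and C. Arenz, "On the convergence of the variational quantum eigensolver and quantum optimal control," arXiv:2509.05295.

[11] B. T. Kiani, S. Lloyd, and R. Maity, "Learning unitaries by gradient descent," arXiv:2001.11897.

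[12] X. You, S. Chakrabarti, and X. Wu, "A convergence theory for over-parameterized variational quantum eigensolvers," arXiv:2205.12481.

[13] C.-L. Terng and G. Thorbergsson, "Submanifold geometry in symmetric spaces," *J. Differential Geom.*, vol. 42, 1995.

[14] E. Levin, J. Kileel, and N. Boumal, "The effect of smooth parametrizations on nonconvex optimization landscapes," arXiv:2207.03512.

[15] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[16] E. J. Candès and Y. Plan, "Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[17] C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," in *Geometric Aspects of Functional Analysis*, Springer, 2017.

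[18] A. M. Garsia, E. Rodemich, and H. Rumsey, "A real variable lemma and the continuity of paths of some Gaussian processes," *Indiana Univ. Math. J.*, vol. 20, 1970.

[19] A. A. Agrachev and Y. L. Sachkov, *Control Theory from the Geometric Viewpoint*. Springer, 2004.

[20] C. Josz, L. Lai, and X. Li, "Convergence of the momentum method for semialgebraic functions with locally Lipschitz gradients," *SIAM J. Optim.*, vol. 33, 2023; arXiv:2307.03331.

[21] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[22] D. H. Gottlieb, "Robots and fibre bundles," *Bull. Soc. Math. Belg.*, vol. 38, 1986.

[23] M. Gromov, "Homotopical effects of dilatation," *J. Differential Geom.*, vol. 13, 1978.

[24] R. Bott and H. Samelson, "Applications of the theory of Morse to symmetric spaces," *Amer. J. Math.*, vol. 80, 1958.
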